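# Pseudo-Gaussian Manifolds: A Computational Barrier to Local Intrinsic Dimension Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood-based estimators of local intrinsic dimension were introduced in the hope that better density models would overcome the curse of dimensionality. We show that this hope fails even for very regular manifolds. Assuming that Goldreich's local pseudorandom generator is secure, we construct, for every $\gamma>0$, a smooth embedding $F\colon\mathbb R^d\to\mathbb R^D$ with $d\le D^\gamma$ such that the image of a Gaussian under $F$ is computationally indistinguishable from $\mathcal N(0,I_D)$. The map is globally bi-Lipschitz with distortion independent of $D$, its image has reach $\Omega(\sqrt{D/d})$, and the distinguisher may read any polynomial number of digits. Consequently no efficient estimator can tell dimension $D^\gamma$ from dimension $D$, and no polynomial-size density model fits the noisy data appreciably better than a single Gaussian. The obstruction is purely computational: with unlimited computation, polynomially many samples determine the dimension of every such manifold to any fixed relative error.

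## 1 Introduction

This paper concerns the computational cost of finding the local intrinsic dimension (LID) of data lying on a $d$-dimensional manifold in $\mathbb R^D$.

Nearest-neighbour estimators lose accuracy quickly as $d$ grows. Tempczyk et al. (2022) proposed a way around this. If $\rho_\delta$ is the density of the data perturbed by $\mathcal N(0,\delta^2I)$, then $\log\rho_\delta(x)=(d-D)\log\delta+O(1)$ on the manifold, so $d$ can be read from a neural density model. Their method, LIDL, recovers the dimension of the standard Gaussian in $\mathbb R^{4000}$ to about one percent, and they expected it to improve as density models do. This leaves a basic question: can some efficient method find the dimension of every well-behaved manifold?

We show that none can, under a standard cryptographic assumption. Hiding the dimension of a badly behaved set is easy. A very long curve can pass near every point of a cube, and then the samples do not contain the answer. We want a class in which polynomially many samples do contain it, and this raises three challenges.

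The first is conditioning. Pseudorandom generators act on bits, and a continuous map cannot turn Gaussians into bits. A steep ramp ruins the Lipschitz constant, while a gentle one leaves a constant fraction of the bits undecided.

The second is injectivity. The map must keep every pair of latent points apart, at every scale, while revealing nothing about them.

The third is precision. Noiseless samples satisfy $D-d$ exact equations, and lattice algorithms can exploit exact relations that are invisible at low precision.

Our construction uses the signs of the latent coordinates as a secret seed and treats their magnitudes as public. Its main device is a smooth function that runs down a list of pseudorandom bits until it meets a fully decided one. That bit enters with coefficient exactly one, so it acts as a one-time pad modulo one. The search is short on average, so its derivatives are small on average. Under the pad we place a second term that separates latent points. Using many such functions as coordinates turns the average bounds into uniform ones.

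**Contributions.** The main result, Theorem 2.1, is a bi-Lipschitz generator of bounded curvature that turns $D^\gamma$ Gaussians into $D$ pseudorandom Gaussians. It rules out efficient dimension estimation, likelihood estimation and denoising on regular manifolds (Section 3). It also shows that any efficient bi-Lipschitz generator has an indistinguishable counterpart of polynomially smaller dimension. A companion proposition shows that a computationally unrestricted version of LIDL succeeds on the same class with polynomially many samples.

## 2 Method

### 2.1 The formal setting

We write $\partial_u$ for the derivative along a unit vector $u$.

**Definition 2.1.** A smooth map $F\colon\mathbb R^d\to\mathbb R^D$ is a *$K$-regular generator* of scale $\ell>0$ if, for all $z,z',u$,
$$\ell|z-z'|\le|F(z)-F(z')|\le K\ell|z-z'|,\qquad |\partial_u^2F(z)|\le K\ell. \tag{1}$$
Its distribution is the law of $F(Z)$ with $Z\sim\mathcal N(0,I_d)$.

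This distribution has a smooth positive density on a connected embedded manifold, so its LID is $d$ everywhere. By Taylor's formula, $F(z')-F(z)$ is within $K|F(z')-F(z)|^2/(2\ell)$ of the tangent space at $F(z)$. The reach is therefore at least $\ell/K$ (Federer, 1959, Theorem 4.18). The identity map of $\mathbb R^D$ is $1$-regular.

**Definition 2.2.** Two sequences of laws on $\mathbb R^D$ are *indistinguishable* if the following holds for every polynomial $p$. Any circuit of size $p(D)$, given $p(D)$ independent samples truncated to $p(D)$ binary digits, accepts the two laws with probabilities that differ by a negligible amount, meaning $D^{-\omega(1)}$.

The circuits may depend on the laws. In particular, they cover all randomized polynomial-time algorithms.

An *edge* is a tuple $e=(e_1,\dots,e_k)$ of distinct elements of $\{1,\dots,d\}$. We put $e'=(e_2,\dots,e_k)$, and write $s_e$ for the corresponding entries of $s\in\{\pm1\}^d$.

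**Assumption G.** For every integer $b$ there are $k$ and a predicate $P(x)=x_1Q(x_2,\dots,x_k)$, with $Q\colon\{\pm1\}^{k-1}\to\{\pm1\}$ and $Q(-x)=Q(x)$, such that the following holds. For all large $d$, at least half of the lists of $d^b$ edges are *secure*. This means that for uniform $s$, polynomial-size circuits distinguish $(P(s_e))_e$ from uniform bits with negligible advantage, uniformly over the secure lists.

This is the security of Goldreich's (2000) generator at polynomial stretch. The standard XOR–majority predicate (Applebaum and Lovett, 2016) has the required form when it combines the parity of an even number of bits with the majority of an odd number. The assumption is often made for every sufficiently expanding list (Applebaum and Raykov, 2016). That version implies ours, because random lists expand with probability $1-o(1)$ when $k$ is large.

Fix $\gamma>0$. We may assume $\gamma\le1/c_0$, where $c_0$ is the absolute constant of Lemma 2.4. Put $d=\lfloor D^\gamma\rfloor$ and $b=\lceil1/\gamma\rceil+5$, and take $k,P,Q$ from Assumption G. In the rest of this section, $c,C>0$ depend only on $\gamma$, and $D$ is large.

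### 2.2 The generator

Fix a smooth, polynomial-time computable $\chi\colon\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define
$$w(t)=1-\chi(200|t|),\qquad v(t)=1-\chi(100|t|).$$
Both vanish near $0$, and $v(t)>0$ implies $w(t)=1$. Call an index $j$ *clean* at $z$ if $|z_j|\ge1/50$. Then $v(z_j)=w(z_j)=1$, and all derivatives of $v$ vanish at $z_j$.

Atypical latent points are handled by a cutoff:
$$h(z)=\frac1d\sum_j\chi(50|z_j|),\qquad \kappa(z)=\chi(20h(z))\,\chi\Big(\frac{|z|^2}{2d}\Big).$$
It is supported in $\Omega=\{h\le1/10,\ |z|\le2\sqrt d\}$. At each point of $\Omega$, at least $0.9d$ indices are clean. Differentiation gives
$$|\partial_u\kappa|\le C/\sqrt d,\qquad|\partial_u^2\kappa|\le C/d. \tag{2}$$
Since $\mathbb Eh(Z)<0.04$, concentration gives $\mathbb P(\kappa(Z)=1)\ge1-e^{-cd}$.

Let $s_j=\operatorname{sign}z_j$. To each edge we attach three functions:
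$$A_e=z_{e_1}Q(s_{e'})\prod_{j\in e'}w(z_j),\qquad \beta_e=P(s_e)\prod_{j\in e}w(z_j),\qquad V_e=\prod_{j\in e}v(z_j).$$
They are smooth because $w$ vanishes near $0$. Each of $A_e$ and $\beta_e$ equals $P(s_e)$ times a function of the magnitudes $|z_j|$, and $V_e$ depends on the magnitudes only.

**Algorithm 1 (drawing one random coordinate).** All choices are uniform and independent.

1. A *chain* consists of $d$ edges $e^1,\dots,e^d$ and defines
$$B=\sum_{l=1}^d\beta_{e^l}\prod_{m<l}(1-V_{e^m}).$$
2. A *phase* consists of a shift $\alpha\in\{0,\frac14,\frac12,\frac34\}$, signs $\sigma_1,\dots,\sigma_d$, fresh edges $e^1,\dots,e^d$ and chains $B_1,\dots,B_d$. It defines
$$f=\alpha+\frac1{16\sqrt d}\sum_{i=1}^d\sigma_iA_{e^i}+\sum_{t=1}^d2^{-t-1}B_t .$$
3. A *coordinate* consists of phases $f_1,\dots,f_d$ and a vector $\zeta\in\{\pm1\}^d$. It defines
$$S=\sqrt{\frac2d}\sum_{n=1}^d\cos2\pi f_n,\qquad L(z)=\frac{\langle\zeta,z\rangle}{\sqrt d},\qquad y=\kappa S+(1-\kappa)L.$$

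Draw $D$ independent coordinates $y_1,\dots,y_D$. Two small corrections complete the construction.

The first supplies the digits beyond the $d$-th. Draw $d$ more edges and use their bits $P(s_e)$ as a key. Iterating a pseudorandom generator, which exists by Assumption G, stretches the key into an infinite stream of signs. Every polynomially long prefix of the stream is efficiently computable, and is pseudorandom when the key is uniform. Deal the stream cyclically to the $Dd$ phases. To a phase that receives the signs $r_{d+1},r_{d+2},\dots$, add
$$\Psi(z)\sum_{t>d}2^{-t-1}r_t,\qquad \Psi(z)=\prod_jw(2^{d/10}z_j). \tag{3}$$
This term is smooth, since $\Psi$ vanishes near every point where the key changes. Call the resulting coordinates $\tilde y_i$. The difference $\tilde y_i-y_i$ and its first two derivatives are at most $2^{-d}2^{d/5}d^{O(1)}\le2^{-d/2}$.

The second correction is a fixed function $T$, close to the identity, given by Lemma 2.5. The generator is
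$$F(z)=\big(T(\tilde y_1(z)),\dots,T(\tilde y_D(z))\big).$$
It uses at most $3Dd^3\le d^b$ edges. We pad these with unused random edges to a uniformly random list of length $d^b$.

### 2.3 The core estimates

Six lemmas lead to the main theorem. In the first three, the latent points are fixed and expectations are over the choices in Algorithm 1.

**Lemma 2.1.** For $z\in\Omega$,
$$\mathbb E(\partial_uf)^2+\mathbb E(\partial_uf)^4+\mathbb E(\partial_u^2f)^2\le C/d.$$

*Proof.* By Minkowski's inequality, it suffices to treat the sum of the $A_e$ and a single chain. Put $|u|_e=\sum_{j\in e}|u_j|$. Then
$$|\partial_uA_e|\le|u_{e_1}|+C|z_{e_1}||u|_{e'},\qquad|\partial_u^2A_e|\le C|u|_e^2+C|z_{e_1}||u|_{e'}^2.$$
For $n=2,4$ we have $\mathbb E|u|_e^n\le C/d$ and $\mathbb E[|u|_{e'}^n\mid e_1]\le C/d$. Also $\mathbb Ez_{e_1}^2\le4$ and $\mathbb Ez_{e_1}^4\le16d$. Hence
$$\mathbb E(\partial_uA_e)^2+\mathbb E(\partial_u^2A_e)^2\le C/d,\qquad\mathbb E(\partial_uA_e)^4\le C.$$
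For independent centred copies $X_i$ of a variable $X$,
$$\mathbb E\Big(d^{-1/2}\sum_{i\le d}X_i\Big)^2=\mathbb EX^2,\qquad \mathbb E\Big(d^{-1/2}\sum_{i\le d}X_i\Big)^4\le3(\mathbb EX^2)^2+\frac{\mathbb EX^4}d. \tag{4}$$
The signs $\sigma_i$ centre the summands, so (4) settles the first sum.

In a chain, let $N$ be the position of the first edge whose indices are all clean, with $N=d$ if there is none. Every later term contains the factor $1-V_{e^N}$, which vanishes at $z$ with all its derivatives. All factors are bounded by $1$, so the product rule gives
$$|\partial_u^jB|\le CN\Big(\sum_{l\le N}|u|_{e^l}\Big)^j,\qquad j=1,2.$$
By Hölder's inequality and $|u|_e\le\sqrt k$, each of the three quantities to be averaged is at most $CN^7\sum_{l\le N}|u|_{e^l}^2$.

A random edge is entirely clean with probability at least $2^{-k}$. Thus $\mathbb P(N\ge n\mid e^l)\le(1-2^{-k})^{n-2}$, and the expectation is at most
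$$\frac Cd\sum_{n\ge1}n^8(1-2^{-k})^{n-2}\le\frac Cd.\qquad\square$$

**Lemma 2.2.** For $z,z'\in\Omega$,
$$1-\mathbb E\cos2\pi\big(f(z)-f(z')\big)\ge c|z-z'|^2/d.$$

*Proof.* At least $0.8d$ indices are clean at both points. Hence there is a set $J$ of at least $0.4d$ such indices on which the signs of $z$ and $z'$ either all agree or all disagree.

Given $e_1$, we have $e'\subset J$ with probability at least $3^{-k}$. In that case $Q$ takes the same value at both points, because it is even. The difference $\Delta_e=A_e(z)-A_e(z')$ then has absolute value $|z_{e_1}-z'_{e_1}|$. Therefore
$$\mathbb E\Delta_e^2\ge3^{-k}|z-z'|^2/d.$$

We always have $|\Delta_e|\le4\sqrt d$, and $0\le\cos x\le1-x^2/4$ for $|x|\le\pi/2$. The chains are independent of the terms $\sigma_iA_{e^i}$, so
$$\big|\mathbb Ee^{2\pi i(f(z)-f(z'))}\big|\le\Big(\mathbb E\cos\frac{\pi\Delta_e}{8\sqrt d}\Big)^d\le e^{-c|z-z'|^2/d}.$$
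Since $|z-z'|^2/d\le16$, the claim follows. $\square$

**Lemma 2.3.** For all $z,z'\in\mathbb R^d$,
$$\mathbb E(\partial_uy)^2+\mathbb E(\partial_uy)^4+\mathbb E(\partial_u^2y)^2\le\frac Cd,\qquad\mathbb E\big(y(z)-y(z')\big)^2\ge\frac{c|z-z'|^2}d.$$

*Proof.* The shift $\alpha$ centres $\cos2\pi f$ and its derivatives. By Lemma 2.1, the chain rule and (4), the first inequality holds on $\Omega$ with $S$ in place of $y$. It holds everywhere for $L$. On $\Omega$ we also have $\mathbb ES^4+\mathbb EL^4\le C$. Applying the product rule and (2) to $y=L+\kappa(S-L)$ proves the first inequality.

For the second, use primes for values at $z'$ and put $\lambda=1-\kappa$. Averaging over $\alpha$ gives $\mathbb ES^2=1$ and $\mathbb ESS'=\mathbb E\cos2\pi(f-f')$. Since $\zeta$ is centred and independent of the phases,
$$\mathbb E(y-y')^2=(\kappa-\kappa')^2+2\kappa\kappa'(1-\mathbb ESS')+\frac{|\lambda z-\lambda'z'|^2}d. \tag{5}$$
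Assume $\kappa\le\kappa'$. There are three cases.

- If $\kappa\ge1/2$, apply Lemma 2.2 to the middle term of (5).
- If $\kappa'=0$, the last term equals $|z-z'|^2/d$.
- Otherwise $\lambda>1/2$ and $|z'|\le2\sqrt d$. The identity $\lambda(z-z')=(\lambda z-\lambda'z')-(\lambda-\lambda')z'$ gives
$$|z-z'|\le2|\lambda z-\lambda'z'|+4\sqrt d\,|\kappa-\kappa'|,$$
so the first and last terms of (5) suffice. $\square$

**Lemma 2.4.** There is an absolute constant $c_0$ such that, if $D\ge d^{c_0}$, then with probability $1-o(1)$, simultaneously for all $z,z',u$,
$$c\frac Dd|z-z'|^2\le\sum_i\big(\tilde y_i(z)-\tilde y_i(z')\big)^2\le C\frac Dd|z-z'|^2,$$
$$\sum_i\big[(\partial_u\tilde y_i)^4+(\partial_u^2\tilde y_i)^2\big]\le C\frac Dd.$$

*Proof.* All exponents in this proof are absolute constants. For every outcome of Algorithm 1, the function $y-L$ is supported in the ball of radius $2\sqrt d$, and its derivatives of orders $0$ to $3$ are at most $d^{O(1)}$. Consider three families of functions of that outcome, indexed by $z$, $u$ and $r>0$:
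$$\Big(\frac{y(z+ru)-y(z)}r\Big)^2=\Big(\int_0^1\partial_uy(z+tru)\,dt\Big)^2,\qquad(\partial_uy(z))^4,\qquad(\partial_u^2y(z))^2.$$
All members are bounded by $d^{O(1)}$.

Take a large constant $a$. If $r>d^a$ or $|z|>2d^a$, the first function is within $d^{-3}$ of $(\partial_uL)^2$. If $|z|>2d^a$, the other two do not depend on $z$. On the remaining parameter set, all three are $d^{O(1)}$-Lipschitz in $(z,u,r)$. Each family therefore has a $d^{-2}$-net in the supremum norm with $\exp(O(d\log d))$ elements.

For large $c_0$, Hoeffding's inequality and a union bound show that, with probability $1-o(1)$, every average over the $D$ coordinates is within $3d^{-2}$ of its expectation. By Lemma 2.3 and Jensen's inequality, all these expectations are at most $C/d$, and those of the first family are at least $c/d$. This proves the claim for the $y_i$. Passing to the $\tilde y_i$ changes the averages by an exponentially small amount. $\square$

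**Lemma 2.5.** There is a smooth $T\colon\mathbb R\to\mathbb R$, computable to any polynomial precision by polynomial-size circuits, with $\frac12\le T'\le2$ and $|T''|\le1$, and with the following property. If $U_1,\dots,U_d$ are independent and uniform on $[0,1]$, then the law of $T\big(\sqrt{2/d}\sum_n\cos2\pi U_n\big)$ is within $e^{-cd^{1/10}}$ of $\mathcal N(0,1)$ in total variation.

The function $T$ is a smoothed quantile transform. The proof is in Appendix A.

**Lemma 2.6.** With probability at least $1/2-o(1)$ over the construction, $F(Z)$ is indistinguishable from $\mathcal N(0,I_D)$.

*Proof.* Call $z$ *good* if $\kappa(z)=\Psi(z)=1$ and every chain contains an edge with $V_e(z)>0$. This depends only on the magnitudes $|z_j|$.

For fixed $z\in\Omega$, a given chain contains no such edge with probability at most $(1-2^{-k})^d$. There are $Dd^2$ chains, and $\mathbb P(\Psi(Z)\ne1)\le Cd2^{-d/10}$. By Fubini's theorem and Markov's inequality, with probability $1-o(1)$ the construction satisfies
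$$\mathbb P(Z\text{ is good})\ge1-e^{-cd}.$$
Fix a construction that has this property and a secure list of edges.

Condition on good magnitudes. The sign vector $s$ remains uniform. Every phase is now an affine function of the bits $P(s_e)$ and the stream bits, with fixed coefficients. Thus $F(Z)$ is a fixed function $\Gamma$ of these bits. With the coefficients hardwired, a polynomial-size circuit evaluates $\Gamma$ to any polynomial precision, using polynomially many stream bits.

Replace the bits $P(s_e)$ by independent uniform bits. The key becomes uniform and independent of the other bits, so we may next replace the stream by uniform bits. Each replacement changes the acceptance probability of a polynomial-size circuit negligibly. The bound is uniform in the magnitudes, because they enter only as hardwired constants.

We now find the law of $\Gamma$ on uniform bits. In each chain, consider the first edge with $V_e>0$. All earlier factors $1-V$ equal $1$, and $w=1$ on the indices of this edge. Its bit therefore has coefficient exactly $1$ in the chain, and it appears nowhere else. Condition on all bits except these and the stream bits. By (3), every phase has the form
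$$\text{constant}+\sum_{t\ge1}2^{-t-1}b_t,$$
where the $b_t$ are independent uniform signs, and different phases use disjoint signs. The phases are thus independent and uniform modulo $1$. Since $\kappa=1$, Lemma 2.5 shows that $\Gamma$ is within $De^{-cd^{1/10}}$ of $\mathcal N(0,I_D)$ in total variation.

It remains to account for truncation and for multiple samples. If the test reads $p$ digits, evaluate $\Gamma$ to accuracy $2^{-p-d}$, and raise a flag when a computed coordinate is within $2^{1-p-d}$ of a multiple of $2^{-p}$. Without a flag, the computed digits are exact. The flag has negligible probability for uniform bits, hence also for the original bits. This proves the claim for one sample. For polynomially many samples, replace them one at a time and hardwire the others by averaging. $\square$

**Theorem 2.1 (Pseudo-Gaussian manifolds).** Suppose Assumption G holds. For every $\gamma>0$ there is $K$ such that, for all large $D$, there is a $K$-regular generator $F\colon\mathbb R^d\to\mathbb R^D$ with these properties:

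1. $d\le D^\gamma$, and the scale of $F$ is of order $\sqrt{D/d}$;
2. $F$ is computable to any polynomial precision by polynomial-size circuits;
3. $F(Z)$ is indistinguishable from $\mathcal N(0,I_D)$.

*Proof.* With positive probability, the conclusions of Lemmas 2.4 and 2.6 hold together. Fix such an outcome. Since $\frac12\le T'\le2$, the first estimate of Lemma 2.4 gives the bi-Lipschitz bounds in (1) with $\ell=c\sqrt{D/d}$. The second gives
$$|\partial_u^2F|^2\le\sum_i\big[8(\partial_u^2\tilde y_i)^2+2(\partial_u\tilde y_i)^4\big]\le CD/d.$$
Computability follows from the formulas of Section 2.2. $\square$

### 2.4 Viewing $K$ as a hardness parameter

The constant $K$ has to grow as $\gamma\to0$. Let $F_{\le q}$ be the part of the Hermite expansion of $F$ of degree at most $q$. Then
$$\mathbb E|F-F_{\le q}|^2\le\frac1q\,\mathbb E\|\nabla F\|_{\mathrm{HS}}^2\le\frac{K^2\ell^2d}q. \tag{6}$$
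The total variance of $F(Z)$ is at least $\ell^2d$. Taking $q=\lceil2K^2\rceil$, we see that half of it lies in a subspace of dimension at most $(d+1)^q$.

A generator as in Theorem 2.1 has covariance $I_D$ up to a negligible error, since covariances can be estimated efficiently. Hence $(d+1)^q\ge(1/2-o(1))D$, which forces $K^2\gtrsim1/\gamma$. For fixed $K$, principal component analysis thus certifies that $d$ is at least some power of $D$. Theorem 2.1 says that this power must tend to zero as $K$ grows, whichever efficient method is used.

## 3 Behavior of Estimators on the Proposed Manifold

Let $F$ be given by Theorem 2.1 with $\gamma<1$, and let $\mu$ be its distribution. The three corollaries assume Assumption G.

### 3.1 Efficient dimension estimators

**Corollary 3.1.** Let $\hat d$ be computed by polynomial-size circuits from independent samples and a query point drawn from the same law. If $\hat d\ge D/2$ with probability at least $2/3$ on $\mathcal N(0,I_D)$, then $\hat d\ge D/2$ with probability at least $2/3-o(1)$ on $\mu$, whose LID is at most $D^\gamma$ everywhere.

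*Proof.* Otherwise the event $\hat d\ge D/2$ would distinguish the two laws. $\square$

This covers LIDL and its successors with any architecture, choice of noise levels and polynomial-time training procedure. Passing the Gaussian benchmark forces a method to fail on $\mu$.

### 3.2 Other generators

The Gaussian is not a special target. The *distortion* of a bi-Lipschitz map is the ratio of its upper and lower Lipschitz constants.

**Corollary 3.2.** Let $H\colon\mathbb R^D\to\mathbb R^{D'}$ have distortion $K'$ and be evaluated by circuits of size polynomial in $D$. Then $H\circ F$ has distortion at most $KK'$ and latent dimension at most $D^\gamma$. The computed samples of $H\circ F$ and of $H$ are indistinguishable.

*Proof.* Lipschitz bounds multiply, and a test can apply the circuit for $H$ itself. $\square$

So if data come from an efficient, well-conditioned generator, no efficient test can exclude a well-conditioned generator of polynomially smaller dimension.

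### 3.3 Likelihoods and denoisers

Fix $\delta>0$. Let $X\sim\mu$ and $Y=X+\delta W$ with $W\sim\mathcal N(0,I_D)$, and let $\rho_\delta$ be the density of $Y$. The models below may be obtained with unlimited data and training time. Only their size is restricted.

**Corollary 3.3.**

(a) Let $\hat\rho$ be a probability density whose logarithm polynomial-size circuits evaluate to within $1$ on the ball of radius $D$. With probability $1-o(1)$,
$$\log\frac{\rho_\delta(Y)}{\hat\rho(Y)}\ge(1-o(1))\frac D2\log(1+\delta^{-2}).$$

(b) Every denoiser $g$ computed by polynomial-size circuits satisfies
$$\mathbb E|g(Y)-X|^2\ge(1-o(1))\frac{D\delta^2}{1+\delta^2},$$
whereas the optimal denoiser has error $O(d\log D)$.

*Proof.* (a) Suppose first that $X$ is standard Gaussian, so that $Y$ has the density $\rho_*$ of $\mathcal N(0,(1+\delta^2)I)$. By Markov's inequality, $\hat\rho(Y)\le e^{\sqrt D}\rho_*(Y)$ with probability $1-o(1)$. Concentration of $|Y|$ then gives, with probability $1-o(1)$,
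$$\log\hat\rho(Y)\le-\tfrac D2\log\big(2\pi e(1+\delta^2)\big)+o(D).$$
This event is efficiently testable up to an additive error of $1$, so it also has probability $1-o(1)$ when $X\sim\mu$.

For $X=F(Z)$, restrict the integral defining $\rho_\delta(Y)$ to latent points within $D^{-2}$ of $Z$. With probability $1-o(1)$ these have Gaussian measure at least $D^{-O(d)}$, and their images are within $O(1/D)$ of $X$. Hence
$$\log\rho_\delta(Y)\ge-\tfrac D2\log(2\pi e\delta^2)-o(D),$$
and subtracting proves (a).

(b) For Gaussian $X$, the posterior is Gaussian with covariance $\frac{\delta^2}{1+\delta^2}I$. So $|g(Y)-X|^2\ge(1-o(1))D\delta^2/(1+\delta^2)$ with probability $1-o(1)$. This event is again efficiently testable and transfers to $\mu$.

For the upper bound, the image of the latent ball of radius $D$ has a $1$-net of size $D^{O(d)}$. By the Gaussian maximal inequality, the net point closest to $Y$ has squared error $O(1+\delta^2d\log D)$ in expectation. Latent points outside the ball contribute $o(1)$. $\square$

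To leading order, the bounds for efficient models are attained by a single Gaussian and by linear shrinkage, respectively.

### 3.4 Unlimited computation

The samples do contain the answer, even when the generator is unknown and has no short description.

**Proposition 3.1.** For $K\ge1$ and $0<\varepsilon<1/3$, there are a constant $C(K,\varepsilon)$ and an estimator with the following property. Given $(2D)^{C(K,\varepsilon)}$ samples from any $K$-regular generator into $\mathbb R^D$, of unknown dimension $d$ and unknown scale, it returns $\hat d$ with
$$d/(1+3\varepsilon)\le\hat d\le d$$
with probability at least $0.9$.

This statement is unconditional. The estimator is a version of LIDL whose density model is fitted by exhaustive likelihood maximization (Appendix B).

## 4 Related Work

Work on dimension estimation has been mostly statistical or analytic. Kim, Rinaldo and Wasserman (2019) prove minimax lower bounds using space-filling curves, and Fefferman, Mitter and Narayanan (2016) study tests of the manifold hypothesis. Diffusion-based estimators were developed by Stanczuk et al. (2024), Kamkari et al. (2024) and Yeats et al. (2025). The last of these uses the denoising error of Corollary 3.3(b), divided by $\delta^2$, as its estimate. Seo, Jeong and Kim (2026) find the minimax rate for the estimator field of Kamkari et al. at fixed dimension. We know of no earlier computational lower bound for dimension estimation on a class with polynomial sample complexity.

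The closest construction is that of Chen, Li, Li and Meka (2022). They use Goldreich's generator to build ReLU networks with short Gaussian seeds that fool Lipschitz discriminators. Their networks approximately round the seed to bits and need not be injective or well conditioned. Theorem 2.1 adds constant global distortion, bounded curvature and security at every polynomial precision.

The "Gaussian pancakes" of Bruna et al. (2021) also imitate a Gaussian, and Song (2024) used them to show that score estimation is hard. Their noiseless version is a disconnected set of codimension one, and lattice reduction breaks it at high precision (Zadik et al., 2022). Kiani, Wang and Weber (2024) prove hardness of supervised learning on manifolds.

Several of our tools are borrowed. Reading bits from Gaussian coordinates and suppressing the output near the thresholds appears in Daniely and Vardi (2021) and Chen, Gollakota, Klivans and Meka (2022). The cosine coordinates follow the random features of Rahimi and Recht (2007). Learning by Hermite truncation is standard (Klivans, O'Donnell and Servedio, 2008).

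## 5 Conclusions

Under Assumption G, bounded distortion and large reach do not make intrinsic dimension efficiently computable, although they make it learnable from polynomially many samples. The identity behind LIDL remains valid on our manifolds, but no small model can supply the likelihoods it needs. Guarantees for efficient estimators must therefore use some structure beyond this geometric regularity.

The result is asymptotic and worst-case, and it says nothing about any particular image dataset. Two questions remain open. One is the smallest distortion at which hardness begins. The other is whether the reach can be raised from $\sqrt{D/d}$ to order $\sqrt D$, the typical norm of a sample.

## Appendix A. Proof of Lemma 2.5

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The sum $S=\sqrt{2/d}\sum_n\cos2\pi U_n$ has an even density $p$ and characteristic function $\psi(t)=J_0(t\sqrt{2/d})^d$, where $J_0$ is the Bessel function. Put
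$$\tau=d^{1/10},\qquad x_0=d^{1/20},\qquad\epsilon=\tau^4/d,\qquad\tilde p(x)=\frac1{2\pi}\int_{-\tau}^\tau\psi(t)e^{-itx}\,dt.$$

For real $a$, we have $|J_0(a)|\le e^{-c\min(a^2,1)}$ and $|J_0(a)|\le|a|^{-1/2}$. Fourier inversion therefore gives $\sup_{\mathbb R}|p-\tilde p|\le e^{-c\tau^2}$.

For complex $|t|\le2\tau$, Taylor expansion gives $\psi(t)=e^{-t^2/2}(1+O(\epsilon))$. For complex $|x|\le5x_0$, the integrand defining $\tilde p$ is then $e^{-x^2/2}e^{-(t+ix)^2/2}(1+O(\epsilon))$. Move the path of integration to $-ix+[-\tau,\tau]$. On the two connecting segments, the second factor is at most $e^{-\tau^2/4}$ in modulus. Hence
$$\tilde p(x)=\phi(x)(1+O(\epsilon)),\qquad|x|\le5x_0.$$
By Cauchy's estimate, $(\tilde p/\phi)'=O(\epsilon)$ for $|x|\le4x_0$.

Hoeffding's inequality gives $\mathbb P(S>x)\le e^{-x^2/4}$. So for $0\le x\le2x_0$,
$$\frac12-\int_0^x\tilde p=\int_x^{4x_0}\tilde p+O(e^{-4x_0^2})=(1-\Phi(x))(1+O(\epsilon)).$$
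Define the odd function $T_0(x)=\Phi^{-1}\big(\frac12+\int_0^x\tilde p\big)$ on $[-2x_0,2x_0]$. The Gaussian hazard rate at $x\ge-1$ is at least $c(1+|x|)$, so $T_0(x)-x=O(\epsilon/(1+|x|))$. It follows that
$$T_0'=\frac{\tilde p}{\phi(T_0)}=1+O(\epsilon),\qquad\frac{T_0''}{T_0'}=\Big(\log\frac{\tilde p}\phi\Big)'-x+T_0T_0'=O(\epsilon x_0).$$

Set $T(x)=x+\chi(|x|/x_0)(T_0(x)-x)$. Then $T'=1+o(1)$ and $T''=o(1)$ uniformly. On $[-x_0,x_0]$, the map $T$ transports $\tilde p$ exactly to $\phi$. The total variation error is therefore $O(x_0e^{-c\tau^2}+e^{-x_0^2/4})$, as required.

Finally, $\tilde p$ and $\Phi$ are entire functions bounded by $e^{d^{O(1)}}$ on the disc of radius $d$. Polynomially many Taylor coefficients evaluate them to any polynomial precision on the required range, and $\Phi$ is inverted by bisection. $\square$

## Appendix B. Proof of Proposition 3.1

Here $c,C$ are absolute constants. Use the first two samples to translate and rescale the data so that $X_1=0$ and $|X_2|=1$. With probability at least $0.95$, their latent points satisfy $|Z_1-Z_2|\ge c\sqrt d$ and $|Z_1|,|Z_2|\le C\sqrt d$. Condition on such a pair. After rescaling,
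$$c/K\le\ell\sqrt d\le C,\qquad\|F\|_{L^2}\le CK.$$

**The estimator.** Put $\Lambda=C'K^2/\varepsilon$ with $C'$ large, $\eta=e^{-\Lambda}$ and $q=\lceil CK^2/\eta^2\rceil$. For each candidate dimension $n\le D$, let $\delta=\eta/\sqrt n$. Consider the polynomial maps $G\colon\mathbb R^n\to\mathbb R^D$ of degree at most $q$ and Gaussian $L^2$ norm at most $CK$. Let $\mathcal G_n$ be an $\eta$-net of this set, with
$$\log|\mathcal G_n|\le D(n+1)^q\log(CK/\eta).$$
For $G\in\mathcal G_n$, define
$$l_G(x)=-\log\mathbb E_{Z'}\exp\Big(-\frac{|x-G(Z')|^2}{2\delta^2}\Big)\ge0,\qquad Z'\sim\mathcal N(0,I_n).$$
Up to the Gaussian normalizing constant, this is the negative log-likelihood of $x$ under the model perturbed at level $\delta$. The ratio $l_G/\Lambda$ is the LIDL estimate between the scales $\delta$ and $\delta/\eta$, with the coarse-scale term omitted.

Accept $n$ if, for some $G\in\mathcal G_n$, the average of $\min(l_G,2n\Lambda)$ over the remaining samples is at most $(1+\varepsilon)n\Lambda$. Return the least accepted $n$.

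By Hoeffding's inequality, $C\varepsilon^{-2}\log\sum_n2|\mathcal G_n|$ samples put all these averages within $\varepsilon n\Lambda/2$ of their expectations, with probability at least $0.95$. This number is at most $(2D)^{C(K,\varepsilon)}$.

**The true dimension is accepted.** Let $n=d$. By (6), some $G\in\mathcal G_d$ satisfies $\|F-G\|_{L^2}\le2\eta$. Couple $Z'=\sqrt{1-\eta^2}\,Z+\eta W$ with $W$ an independent standard Gaussian. The conditional law of $Z'$ given $Z$ has mean relative entropy $d\Lambda$ with respect to $\mathcal N(0,I_d)$. Moreover,
$$\mathbb E|F(Z)-G(Z')|^2\le4K^2\ell^2d\eta^2+8\eta^2\le CK^2\eta^2.$$
The Gibbs variational inequality gives
$$\mathbb E\,l_G(X)\le d\Lambda+CK^2d\le(1+\varepsilon/2)d\Lambda.$$

**Small dimensions are rejected.** Let $(1+3\varepsilon)n<d$. For $x\in\mathbb R^D$, let $F(z_x)$ be a nearest point of the manifold. Then $\ell|z-z_x|\le2|F(z)-x|$ for all $z$, so
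$$\mathbb E\exp\Big(-\frac{|F(Z)-x|^2}{2\delta^2}\Big)\le\Big(1+\frac{\ell^2}{4\delta^2}\Big)^{-d/2}\le\Big(1+\frac{cn}{K^2\eta^2d}\Big)^{-d/2}.$$
The last expression decreases in $d$, so it is at most $\exp[-(1+3\varepsilon)n(\Lambda-\log CK)]$. Averaging over $x=G(Z')$ gives the same bound for $\mathbb Ee^{-l_G(X)}$, for every $G$. By Jensen's inequality,
$$\mathbb E\min(l_G(X),2n\Lambda)\ge(1+3\varepsilon)n(\Lambda-\log CK)-\log2\ge(1+2\varepsilon)n\Lambda.$$
Thus $n$ is rejected, which completes the proof. $\square$

The function $\sqrt{l_G}$ is $\delta^{-1}$-Lipschitz. The estimator therefore also works on samples truncated to polynomially many digits whenever the scale is polynomially bounded above and below, as it is in Theorem 2.1.
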